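# Generic Causal Identification from Finite Symmetries under Bounded Log-Bilinear Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Known symmetries of a causal mechanism have been used to narrow bounds on confounded effects. We show that a finite group of symmetries can determine the effect. We work in the multivariate form of Rosenbaum's dose model, where a bounded hidden confounder $U$ of unknown law tilts an unknown treatment density by $e^{u\cdot x}$. The outcome satisfies $\mathbb E[Y\mid x,u]=f(x)+s(x)\gamma(u)$, where $\gamma$ is bounded and $f,s$ are arbitrary measurable functions invariant under a known finite group of orthogonal maps. If the group has at least four elements, the causal function $f$ is identified among models satisfying a *faithfulness* condition, which we prove generic. The confounder may be continuous and of the same dimension as the treatment. No instrument, proxy or sensitivity parameter is needed. In the *additive* case, where $s$ is constant, three elements suffice and two do not. In a faithful additive model with confounding, any nontrivial group also identifies Rosenbaum's sensitivity parameter, as the smallest value that fits the data. For additive models with Gaussian treatment noise, a single flip generically identifies $f$ against all such models, faithful or not. With known noise and bounded outcomes, we give finite-sample valid confidence intervals that generically shrink to a point. The key mechanism is that the bias from a bounded confounder is determined by its complex poles, and differences along orbits reveal those poles.

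## 1 Introduction

The regression of an outcome $Y$ on a treatment $X$ mixes the causal effect with bias from hidden common causes. Removing the bias usually takes extra variables, such as instruments or proxies. Without them one turns to *partial identification (PI)*, which bounds the effect under an assumed limit on the strength of confounding.

Recent work adds another kind of knowledge: the causal function is often invariant under flips, rotations or permutations of the treatment. Akbar et al. (2025) use this, through *data augmentation (DA)*, to reduce confounding bias. *Symmetry-Constrained Causal Partial Identification* (Anonymous, 2026), our starting point, uses it to tighten PI bounds, as do Akbar et al. (2026). Their results suggest a natural ceiling. A symmetry exposes the part of the bias that varies along orbits, while the part that is constant on orbits looks exactly like a causal effect. In the linear Gaussian model this ceiling is real, and the hidden part must be bounded by assumption.

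We show that the ceiling generically disappears when the confounder is bounded. The two parts of the bias are then tied together, and the visible part determines the hidden part. Our results assume a log-bilinear dose model for the treatment and a single effect modifier in the outcome (Assumptions 1 and 2).

1. **Point identification (Section 4.1):** four symmetries identify the causal function among faithful models, and faithfulness is generic. The baseline treatment density, the law of the confounder and the outcome functions are all nonparametric.
2. **The strength of confounding (Section 4.2):** in a faithful additive model with confounding, no competing additive model has a smaller sensitivity parameter than the truth.
3. **One flip and valid intervals (Section 4.3):** in additive models with Gaussian treatment noise, one symmetry suffices, under a generic condition on the law of $X$ alone. With known noise and bounded outcomes we obtain valid intervals. They have length $O_P(n^{-1/2})$ if the confounder happens to be finitely supported and the group fixes no nonzero vector.

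Section 4.4 marks the limits. Identification fails with two effect modifiers, with Gaussian confounders, and when only augmented data are kept.

## 2 Preliminaries

### 2.1 Hidden confounding and identification

The treatment $X$ has a density $p$ that is positive on an open set $\mathcal X\subseteq\mathbb R^m$ and zero elsewhere. The set $\mathcal X$ may be bounded. The outcome $Y$ is integrable, and its regression function is $r(x):=\mathbb E[Y\mid X=x]$. A hidden variable $U$ blocks all back-door paths, so

$$\mathbb E[Y\mid \mathrm{do}(x)]=\int \mathbb E[Y\mid X=x,U=u]\,\mathbb P_U(du).$$

Two models are *equivalent* if they give the same law of $(X,Y)$. A function is *identified* in a class if equivalent members of the class agree on it almost everywhere.

### 2.2 The dose model

**Assumption 1** (bounded dose model). *$U$ is a bounded random vector in $\mathbb R^m$, and for some positive functions $\eta,\zeta$,*

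$$p(x\mid u)=\eta(x)\,\zeta(u)\,e^{u\cdot x},\qquad x\in\mathcal X .$$

For $m=1$ this is the standard sensitivity model for continuous doses (Rosenbaum, 1989; Gastwirth et al., 1998; Zhang et al., 2024), with the sensitivity parameter absorbed into $U$. We do not assume that $\eta$, $\mathbb P_U$ or the bound on $U$ is known.

Put $\mu:=\zeta\,\mathbb P_U$, a finite measure with compact support, and write $\hat\mu(z):=\int e^{u\cdot z}\mu(du)$ for $z\in\mathbb C^m$. Given $X=x$, the confounder has law $e^{u\cdot x}\mu(du)/\hat\mu(x)$. Any $p$ can be paired with any such $\mu$ by taking $\eta=p/\hat\mu$. So the law of $X$ alone says nothing about the confounder.

### 2.3 Data symmetries

Let $\mathcal G$ be a known finite group of orthogonal matrices that preserves $\mathcal X$, with $|\mathcal G|\ge2$. We write $\phi_g:=\phi\circ g$, and call $\phi$ *invariant* if $\phi_g=\phi$ for all $g\in\mathcal G$. Let $\mathcal F$ be the subspace of vectors fixed by $\mathcal G$. Infinite compact groups are covered by passing to a finite subgroup.

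**Assumption 2** (invariant outcome mechanism). *For invariant measurable $f,s$ and a bounded $\gamma$ with $\mathbb E[\gamma(U)]=0$,*

$$\mathbb E[Y\mid X=x,U=u]=f(x)+s(x)\gamma(u).$$

A *model* is one that satisfies both assumptions. Its causal function is $\mathbb E[Y\mid\mathrm{do}(x)]=f(x)$. We call the model *additive* if $s$ is constant. This is the equation $Y=f(X)+\xi$ of Anonymous (2026), with $\mathbb E[\xi\mid X,U]$ depending on $U$ only. Taking $s=f$ gives multiplicative confounding, and a general $s$ lets treatment effects vary with $U$. Only a conditional mean is restricted, so $Y$ may be binary.

## 3 Symmetry Exposes the Poles of the Bias

Define the entire functions $M:=\hat\mu$ and $N:=\widehat{\gamma\mu}$. Then

$$r=f+s\,b,\qquad b(x):=\mathbb E[\gamma(U)\mid X=x]=\frac{N(x)}{M(x)} .$$

The bias $b$ is bounded on $\mathbb R^m$ and meromorphic on $\mathbb C^m$. Differencing along an orbit removes $f$:

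$$r_g-r=s\,(b_g-b),\qquad b_g-b=\frac{D_g}{MM_g},\qquad D_g:=MN_g-NM_g. \tag{1}$$

The differences $b_g-b$ do not show the orbit average of $b$. They do carry its poles, and the poles are enough.

**Lemma 1** (no poles, no bias). *Let $\mu$ be a nonzero finite positive measure with compact support, and let $\nu$ be a finite signed measure carried by that support. If $\hat\nu/\hat\mu$ is entire and bounded on $\mathbb R^m$, then it is constant.*

*Proof.* Appendix A.7. $\square$

It remains to exclude coincidences between the poles of $b$ and those of its images. Call two entire functions *coprime* if their common zeros contain no complex hypersurface. For $m=1$ this means that they have no common zero.

**Definition 1** (faithfulness). *A model is faithful if $\mu$ is not a point mass and:*

- **(F1)** *$M$ is coprime to $N$, and to $M_g$ for every $g\ne1$;*
- **(F2)** *$D_g$ and $D_h$ are coprime for all distinct $g,h\ne1$;*
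- **(F3)** *no nonzero $v\in\mathcal F$ makes $e^{v\cdot x}(b_g(x)-b(x))$ bounded on $\mathbb R^m$ for all $g$.*

Condition (F1) fails, for example, if the confounder contains a nondegenerate independent component that itself has the symmetry. Condition (F2) excludes three-way ties among the $b_g$ along a hypersurface. Condition (F3) is void when $\mathcal F=\{0\}$. Faithfulness depends only on $(\mu,\gamma)$, and it is unchanged by adding a constant to $\gamma$ or rescaling it. It does not restrict $f$ or $s$. The unconfounded case is included as $s=0$.

## 4 Symmetry-Constrained Point Identification

### 4.1 Identification with an unknown treatment baseline

**Theorem 1** (point identification from symmetry). *Under Assumptions 1 and 2, $f$ is identified*

1. *in the class of faithful models, if $|\mathcal G|\ge4$;*
2. *in the class of faithful additive models, if $|\mathcal G|\ge3$.*

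*In either case, unless $s=0$ almost everywhere, the law of $(X,U)$ and the function $\mathbb E[Y\mid X,U]$ are also identified, up to a translation of $U$.*

*Proof.* Appendix A.1. $\square$

The size of the group does not depend on the dimension of $X$ or on the number of values of $U$. Each orbit supplies only $|\mathcal G|$ numbers, and two of them are spent on $f$ and $s$. The rest, pooled over all orbits, recover the whole latent structure.

The next result shows that faithfulness is generic. Start from any model, add three latent subpopulations, and add a linear term to $\gamma$.

**Theorem 2** (faithfulness is generic). *Let $\mu_0$ be any finite positive measure with compact support, and let $\gamma_0$ be bounded. Let $W$ be a bounded random vector whose law is invariant under $O(m)$, and let $\rho_j$ be the law of $u_j+\sigma_jW$. For $t_1,t_2,t_3>0$ define $(\mu,\gamma)$ by*

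$$\mu=\mu_0+\sum_{j=1}^3t_j\rho_j,\qquad \gamma\mu=\gamma_0\mu_0+\sum_{j=1}^3c_j\rho_j+(a\cdot u)\,\mu .$$

*Then $(\mu,\gamma)$ is faithful for Lebesgue-almost every choice of $(t_j,c_j,u_j,\sigma_j)_{j\le3}$ and $a$.*

*Proof.* Appendix A.2. $\square$

The perturbation can be arbitrarily small. Taking $W=0$ shows that faithfulness is generic among finite mixtures. Taking $W$ with a smooth density shows the same among smooth, full-dimensional confounders.

### 4.2 Identifying the sensitivity parameter

Under Assumption 1, the odds of receiving $x+\theta$ rather than $x$ differ between two units by the factor $e^{(u-u')\cdot\theta}$. Define

$$\omega_\mu(\theta):=\max_{u,u'\in\operatorname{supp}\mu}(u-u')\cdot\theta,\qquad \log\Gamma:=\text{average of }\omega_\mu\text{ over the unit sphere}.$$

For $m=1$, this $\Gamma$ is Rosenbaum's sensitivity parameter. Without symmetry every data set is compatible with $\Gamma=1$, so the analyst has to choose its value.

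**Theorem 3** (symmetry reveals the full strength of confounding). *Consider an additive model with $s\ne0$ that satisfies (F1) and has parameter $\Gamma$. Every equivalent additive model, faithful or not, has parameter $\Gamma'\ge\Gamma$.*

*Proof.* Appendix A.3. $\square$

So the symmetry-constrained identified set is empty at every level below the true one, and it contains $f$ from the true level on. A single flip is enough for this. The theorem also shows that an unfaithful additive explanation of the data never needs less confounding than the faithful one.

### 4.3 One flip under Gaussian treatment noise

Suppose that the treatment is a confounded signal plus independent Gaussian noise:

$$X=\Sigma U+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Sigma),\quad\Sigma\succ0,\quad U\text{ bounded}. \tag{2}$$

This is Assumption 1 with $\eta(x)=\exp(-x^\top\Sigma^{-1}x/2)$. The condition we now need is

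$$M\text{ is coprime to }M_g\text{ for some }g\ne1. \tag{3}$$

It is weaker than (F1), and therefore generic.

**Theorem 4** (one symmetry suffices). *Among additive models of the form (2), with $\Sigma$ unknown, condition (3) depends only on the law of $X$. If it holds, all equivalent models in this class have the same $f$.*

*Proof.* Appendix A.4. $\square$

For finite samples, let $\Theta$ be the class of additive models of the form (2) with $\Sigma=I$, $|U|\le R$ and $0\le Y\le1$. The target is the value $\psi:=\int f\,\pi\,dx$ of a policy with a smooth, compactly supported density $\pi$. Let

$$\Phi(x,y):=\big(t\mapsto(1,y)\,e^{it\cdot x}\big),$$

viewed in $L^2$ of the probability density proportional to $(1+|t|^2)^{-m}$. Let $\bar\Phi_n$ be its mean over $n$ independent samples. For $\lambda\in(0,1)$, define $I_n$ as the convex hull of

$$\Big\{\psi(\mathbb Q):\ \mathbb Q\in\Theta,\ \ \|\mathbb E_{\mathbb Q}\Phi-\bar\Phi_n\|\le\sqrt{2/(n\lambda)}\Big\}.$$

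**Theorem 5** (valid bounds that shrink to a point). *Let the true model lie in $\Theta$.*

1. *For every $n$, $I_n$ contains $\psi$ with probability at least $1-\lambda$.*
2. *Under (3), the length of $I_n$ tends to zero in probability.*
3. *If moreover $U$ has finite support, the length is $O_P(n^{-1/4})$. It is $O_P(n^{-1/2})$ when $\mathcal F=\{0\}$.*

*Proof.* Appendix A.4. $\square$

The interval is not told whether (3) holds or whether $U$ is discrete. No smoothness of $f$ is used.

### 4.4 What cannot be relaxed

**Proposition 1** (limits of identification). *Each of the following holds with a binary outcome.*

1. ***No symmetry.*** *If $f$ need not be invariant, it is not identified among faithful additive models.*
2. ***Augmented data.*** *For $G$ uniform on $\mathcal G$, two faithful additive models can have the same law of $(GX,Y)$ and different $f$.*
3. ***Two elements.*** *If $|\mathcal G|=2$, then $f$ is not identified among faithful additive models.*
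4. ***Two effect modifiers.*** *Let $\mathbb E[Y\mid x,u]=f(x)+s_1(x)\gamma_1(u)+s_2(x)\gamma_2(u)$, with $s_2=(1+|x|^2)^{-1}$, $s_1=|x|^2s_2$ and the $\gamma_j$ bounded and centered. Suppose this mean stays away from $0$ and $1$, and $\mu$ dominates a positive multiple of Lebesgue measure on some ball. Then there is an equivalent model of the same form, with the same law of $(X,U)$ and a different invariant $f$.*
5. ***Gaussian confounders.*** *In (2) with $\Sigma=I$, replace the bounded $U$ by any nondegenerate Gaussian vector. Then (3) holds, but $f$ is not identified among additive models.*

*Proof.* Appendix A.5. $\square$

Item 2 separates the two methods of Anonymous (2026). The invariance constraint can identify $f$ from the raw data, while no solver can do so from uniformly augmented data alone. Item 4 applies to every group and to all such $\gamma_1,\gamma_2$. Hence no genericity condition on the confounder extends Theorem 1 to two modifiers. Item 5 explains why the phenomenon is absent from Gaussian analyses: there $M$ has no zeros, so the bias has no poles.

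## 5 Related Work

**Symmetry and confounding.** Ilse et al. (2021) and Akbar et al. (2025) interpret DA as an intervention. Anonymous (2026) proves that DA tightens bounds in a linear Gaussian model. Akbar et al. (2026) treat bounded-confounding and leaky-instrument models. The last two return bounds that depend on a chosen sensitivity parameter. To our knowledge, no earlier result point-identifies a nonparametric effect from a finite symmetry group under a continuous, full-dimensional confounder.

**Negative controls and multiple treatments.** The position of $X$ within its orbit acts as a negative control exposure with at most $|\mathcal G|$ levels. Miao et al. (2018, 2023) allow unrestricted outcome models but need completeness. For a control with finitely many levels, completeness limits the confounder to that many values. Zheng et al. (2022) use null contrasts in a Gaussian factor model with a linear confounder effect. They obtain identification when the contrasts span the confounder space, and a lower bound on the strength of confounding. Theorem 3 gives a lower bound that equals the truth. A factor model for the treatments (Wang & Blei, 2019) does not identify effects by itself (D'Amour, 2019). Saha et al. (2026) obtain multi-treatment identification with a categorical confounder and a parametrized outcome model.

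**Ideas we borrow.** Separating unknown factors by their zero sets comes from blind deconvolution (Lane & Bates, 1987; Xu et al., 1995). The two-element counterexample parallels the twin image of phase retrieval (Hayes, 1982). Faithfulness plays the same role here as in causal discovery (Spirtes et al., 2000), where the linear Gaussian case is also known to be exceptional (Hoyer et al., 2009). Theorem 2 follows the finite-dimensional perturbation approach of Hunt et al. (1992). The polynomial test functions in Theorem 5 are standard for mixtures (Wu & Yang, 2020).

## 6 Examples

### 6.1 A binary confounder with an unrestricted outcome

When $U$ takes two values, Assumption 2 requires nothing beyond invariance, and faithfulness can be checked by hand.

**Corollary 1** (all interventional distributions). *Let $|\mathcal G|\ge4$. Consider Assumption 1 with $U\in\{u_1,u_2\}$, where $\mu\{u_1\}\ne\mu\{u_2\}$ are positive and no $g\ne1$ fixes $u_1-u_2$. Let the law of $Y$ given $(x,u)$ be invariant in $x$ and otherwise arbitrary. In this class, the law of $Y$ under $\mathrm{do}(x)$ is identified for almost every $x$.*

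*Proof.* Appendix A.6. $\square$

The eight flips and rotations of a $3\times3$ image, used in the optical experiment of Anonymous (2026), form a large enough group.

### 6.2 An even dose–response curve

Let $m=1$, let $f$ be even, and let $X=a+V+\varepsilon$ in an additive model. Here $V$ has any bounded law and $\varepsilon$ is independent Gaussian noise. If $z_j$ are the complex zeros of the density of $V+\varepsilon$, then (3) fails only when $2a=-z_j-z_k$ for some $j,k$. So for every law of $V$, Theorem 4 identifies $f$ at all but countably many locations $a$.

## 7 Limitations, Assumptions and Future Work

**Model assumptions.** The log-bilinear dose model, the boundedness of $U$ and the symmetry are substantive assumptions. Our arguments use analytic continuation, and we do not quantify the effect of misspecification.

**Faithfulness.** Theorem 1 compares faithful models with faithful models. With an unknown baseline, an independent and exactly symmetric confounder can be added without changing the regression function. Theorems 3–5 allow unfaithful competitors, but only additive ones.

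**Open cases.** We do not settle $|\mathcal G|=3$ with non-constant $s$. Theorems 1 and 3 are population results. Theorem 5 gives rates only for finitely supported confounders, with constants that depend on the model. Rates for continuous confounders may be much slower. We do not address the computation of $I_n$.

## 8 Conclusion

In the bounded dose model with one effect modifier, a handful of symmetries generically determines the causal effect. The information lies in the differences of the regression function along orbits, which locate the poles of the confounding bias. Gaussian confounders produce no such poles, and averaging over the group erases the differences. Outside these cases, symmetry can serve as a source of identification in its own right.

## References

- Akbar, U., Kilbertus, N., Shen, H., Muandet, K., Dai, B. (2025). An analysis of causal effect estimation using outcome invariant data augmentation. *NeurIPS*. arXiv:2510.25128.
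- Akbar, U., Zaidi, Z., Kilbertus, N., Muandet, K., Dai, B. (2026). Symmetry-informed causal partial identification. arXiv:2610.09230.
- Anonymous (2026). Symmetry-constrained causal partial identification. Manuscript.
- Chirka, E. M. (1989). *Complex Analytic Sets*. Kluwer.
- D'Amour, A. (2019). On multi-cause causal inference with unobserved confounding. *AISTATS*. arXiv:1902.10286.
- Gastwirth, J., Krieger, A., Rosenbaum, P. (1998). Dual and simultaneous sensitivity analysis for matched pairs. *Biometrika* 85.
- Hayes, M. (1982). The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform. *IEEE Trans. ASSP* 30.
- Hoyer, P., Janzing, D., Mooij, J., Peters, J., Schölkopf, B. (2009). Nonlinear causal discovery with additive noise models. *NIPS* 21.
- Hunt, B., Sauer, T., Yorke, J. (1992). Prevalence. *Bull. AMS* 27.
- Ilse, M., Tomczak, J., Forré, P. (2021). Selecting data augmentation for simulating interventions. *ICML*.
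- Lane, R., Bates, R. (1987). Automatic multidimensional deconvolution. *J. Opt. Soc. Am. A* 4.
- Levin, B. Ya. (1996). *Lectures on Entire Functions*. AMS.
- Miao, W., Geng, Z., Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.
- Miao, W., Hu, W., Ogburn, E., Zhou, X. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. *JASA* 118.
- Rosenbaum, P. (1989). Sensitivity analysis for matched observational studies with many ordered treatments. *Scand. J. Statist.* 16.
- Saha, A., Bates, S., Shah, D. (2026). Causal inference with categorical unobserved confounder via mixture learning. arXiv:2605.19006.
- Spirtes, P., Glymour, C., Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.
- Wang, Y., Blei, D. (2019). The blessings of multiple causes. *JASA* 114.
- Wu, Y., Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.
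- Xu, G., Liu, H., Tong, L., Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* 43.
- Zhang, J., Small, D., Heng, S. (2024). Sensitivity analysis for matched observational studies with continuous exposures and binary outcomes. arXiv:2401.06909.
- Zheng, J., D'Amour, A., Franks, A. (2022). Bayesian inference and partial identification in multi-treatment causal inference with unobserved confounding. *AISTATS*. arXiv:2111.07973.

## A Proofs

Primes refer to a second model. We use the following standard facts (Chirka, 1989).

- An entire function that vanishes on a subset of $\mathbb R^m$ of positive measure is zero.
- A nonzero meromorphic function on $\mathbb C^m$ has an integer order along each irreducible hypersurface $Z$, and orders add under products. We call the function *regular along $Z$* if this order is nonnegative.
- A meromorphic function that is regular along every $Z$ is entire.

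Lemmas 2–5 are in Appendix A.7.

### A.1 Proof of Theorem 1—Point identification from symmetry

Take two equivalent faithful models. For each $Z$, each of them has the following two properties.

**(P1)** *At most one $b_g$ has a pole along $Z$.* Indeed, (F1) makes the functions $M_g$ pairwise coprime.

**(P2)** *There are no distinct $g_1,g_2,g_3$ such that $b_{g_2}-b_{g_1}$ and $b_{g_3}-b_{g_1}$ both have positive order along $Z$.* Otherwise, by (1), both $D_{g_2g_1^{-1}}$ and $D_{g_3g_1^{-1}}$ would vanish on $g_1Z$, contrary to (F2).

Since $\mu$ is not a point mass, $M$ has zeros by Lemma 4. By (F1), $b$ then has a pole along which every $b_g$ with $g\ne1$ is regular. So $b_g-b$ is not identically zero, and it is nonzero almost everywhere on $\mathbb R^m$. The same holds for $b'$.

**An affine relation.** By (1), for all $g$,

$$s\,(b_g-b)=s'\,(b'_g-b')\quad\text{a.e. on }\mathcal X. \tag{4}$$

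So $s$ and $s'$ vanish on the same set, up to a null set. If $s=0$ a.e., then $f=r=f'$ and we are done.

Otherwise, for each $g\ne1$, the meromorphic function $(b'_g-b')/(b_g-b)$ equals $s/s'$ a.e. on the invariant set $\{s\ne0\}$, which has positive measure. These functions therefore coincide with a single invariant meromorphic function $\beta\not\equiv0$. With $\alpha:=b'-\beta b$ we get

$$b'_g=\alpha+\beta\,b_g\qquad\text{for all }g\in\mathcal G. \tag{5}$$

**The factor $\beta$ is constant.** In the additive case $\beta=s/s'$ is constant already. Assume instead that $|\mathcal G|\ge4$, and suppose $\beta$ has positive order along some $Z$. By (P1), there are distinct $g_1,g_2,g_3$ with every $b_{g_i}$ regular along $Z$. Then

$$b'_{g_i}-b'_{g_1}=\beta\,(b_{g_i}-b_{g_1})$$

has positive order for $i=2,3$. This contradicts (P2) for the second model. Exchanging the models shows that $1/\beta$ never has positive order either. Hence $\beta$ is entire and has no zeros.

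By (1), $\beta$ is a quotient of entire functions of exponential type. It is real on $\mathbb R^m$, so Lemma 4 gives $\beta=Ce^{v\cdot z}$ with $C\ne0$ and $v$ real. Invariance of $\beta$ gives $v\in\mathcal F$. Moreover,

$$e^{v\cdot x}(b_g-b)=(b'_g-b')/C$$

is bounded on $\mathbb R^m$ for all $g$. By (F3), $v=0$.

**The offset $\alpha$ vanishes.** In both cases we now have $\beta=C$ and $|\mathcal G|\ge3$. Fix $Z$. By (P1) for both models, some $g$ makes both $b_g$ and $b'_g$ regular along $Z$. By (5), $\alpha$ is regular along $Z$. So $\alpha$ is entire. It is bounded on $\mathbb R^m$, and

$$\alpha=\frac{N'M-CNM'}{MM'}=\frac{\hat\nu}{\widehat{\mu*\mu'}},\qquad \nu:=(\gamma'\mu')*\mu-C\,(\gamma\mu)*\mu'.$$

By Lemma 1, $\alpha$ is constant. Since $\mathbb E\,b(X)=\mathbb E\,b'(X)=0$, it is zero. Thus $b'=Cb$, and (4) gives $s=Cs'$ a.e. Hence $s'b'=sb$ and $f'=f$ a.e.

**The latent structure.** The functions $b$ and $b'$ have the same poles, with the same orders. By (F1), these are the zeros of $M$ and of $M'$, with multiplicity. By Lemma 4, $M'=C'e^{v'\cdot z}M$ with $v'$ real, and so $N'=CC'e^{v'\cdot z}N$. Therefore $\mu'$ is a multiple of the translate of $\mu$ by $v'$, and $\gamma'(u+v')=C\gamma(u)$. It follows that $(X,U')$ has the law of $(X,U+v')$, and that $s'(x)\gamma'(u+v')=s(x)\gamma(u)$. $\square$

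### A.2 Proof of Theorem 2—Faithfulness is generic

By symmetry, $\mathbb E\,e^{W\cdot z}=\phi(z\cdot z)$ for an entire function $\phi$ with $\phi(0)=1$. Put $E_j(z):=\phi(\sigma_j^2\,z\cdot z)\,e^{u_j\cdot z}$. Then

$$M=\hat\mu_0+\sum_jt_jE_j,\qquad N=\widehat{\gamma_0\mu_0}+\sum_jc_jE_j+a\cdot\nabla M .$$

**Conditions (F1) and (F2).** Let all parameters be complex, and write $y:=(z,u,\sigma,a)$. By Lemma 5(a), it suffices to show that the pairs $(M,N)$, $(M,M_g)$ and $(D_g,D_h)$ are coprime as entire functions of $(y,t,c)$. We check the two hypotheses of Lemma 5(b), with $y$ as the base variable.

*Coprimality for most $y$.* Take distinct $g_1,\dots,g_k$ with $k\le3$. The matrix $[E_j(g_iz)]$ has rank $k$ at some $y$. To see this, choose $\sigma=0$ and $u_j=jw$, with real $w,z$ that make the numbers $w\cdot g_iz$ distinct, and use the Vandermonde determinant. So the rank is $k$ outside a proper analytic set.

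For such $y$, the affine map $(t,c)\mapsto(M_{g_i},N_{g_i})_{i\le k}$ is block triangular and onto $\mathbb C^{2k}$. In the coordinates of $\mathbb C^{2k}$, each of our pairs consists of two non-proportional irreducible polynomials. Their pullbacks are therefore coprime in $(t,c)$.

*The degenerate set.* Let $T$ be the set of $y$ where at least two of the numbers $\phi(\sigma_j^2\,z\cdot z)$ vanish. For fixed $z$ this confines two of the $\sigma_j$ to discrete sets, so $T$ contains no hypersurface. Outside $T$ some $E_j$ is nonzero, so $M$ does not vanish identically in $t$. This settles the first two pairs.

For the third pair, the coefficient of $t_ic_j$ in $D_g$ is $E_i(z)E_j(gz)-E_j(z)E_i(gz)$. Suppose $y\notin T$, and $D_g$ and $D_h$ both vanish identically in $(t,c)$. Then for some $i\ne j$, with $w:=u_j-u_i$, both

$$w\cdot(g-I)z\qquad\text{and}\qquad w\cdot(h-I)z$$

lie in $2\pi\sqrt{-1}\,\mathbb Z$. It remains to show that no level sets of these two bilinear forms share a hypersurface.

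A nonzero bilinear form minus a constant is irreducible, unless the constant is zero and the form has rank one. So a common factor leaves two cases.

- The forms are proportional. Then $x,gx,hx$ are collinear for every real $x$. For generic $x$ they are three distinct points of a sphere, which is impossible.
- Both forms have rank one. Then $g$ and $h$ are reflections, and a common linear factor gives them the same mirror. So $g=h$, a contradiction.

**Condition (F3).** Fix $(t,c,u,\sigma)$ with $u_1-u_2\notin\mathcal F$, which holds almost everywhere. Then $\mu$ is not a point mass. Let $K$ be the convex hull of its support, and let $\theta\ne0$ be the component of $u_1-u_2$ orthogonal to $\mathcal F$. We have

$$b=b_0+a\cdot q,\qquad q:=\nabla\log M,$$

where $b_0$ does not depend on $a$. The vector $q(x)$ is the mean of $\mu$ tilted by $e^{u\cdot x}$. So, as $\tau\to\infty$, every limit point of $q(\tau x)$ maximizes $u\cdot x$ over $K$.

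Suppose (F3) fails for a set of $a$ of positive measure. Cover $\mathcal F\setminus\{0\}$ by countably many balls $B(v_0,|v_0|/2)$ with $0\ne v_0\in\mathcal F$. For one of these balls, the values of $a$ that have a violating $v$ in the ball affinely span $\mathbb R^m$.

For $\epsilon>0$ put $x_\tau:=\tau(\theta+\epsilon v_0)$. Then $v\cdot x_\tau\to\infty$ for each such $v$, so $b(gx_\tau)-b(x_\tau)\to0$ for each such $a$. Taking differences in $a$ gives

$$q(gx_\tau)-q(x_\tau)\to0\qquad\text{for all }g.$$

Hence a single point of $K$ maximizes $u\cdot(g\theta+\epsilon v_0)$ for all $g$. Letting $\epsilon\to0$, a single point $q_0\in K$ maximizes every $u\cdot g\theta$.

Now $\sum_gg\theta=0$, because $\theta\perp\mathcal F$. For any $u\in K$, the nonnegative numbers $(q_0-u)\cdot g\theta$ thus sum to zero, and all of them vanish. So $u\cdot\theta$ is constant on $K$. But $u_1,u_2\in K$ and $(u_1-u_2)\cdot\theta=|\theta|^2>0$, a contradiction.

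The parameters that violate (F3) form a countable union of closed sets: restrict to $1/k\le|v|\le k$ and to the bound $k$. Fubini's theorem completes the proof. $\square$

### A.3 Proof of Theorem 3—Symmetry reveals the full strength of confounding

Fix $g\ne1$. Since $s$ and $s'$ are constants, (1) and analytic continuation give

$$s\,D_g\,M'M'_g=s'\,D'_g\,MM_g .$$

On the zero set of $M$ we have $D_g=-NM_g$, and on that of $M_g$ we have $D_g=MN_g$. By (F1), $D_g$ is coprime to $MM_g$. As $s\neq0$, it follows that $M'M'_g/(MM_g)$ is entire.

The function $MM_g$ is the transform of the convolution of $\mu$ with its image under $g^\top$. This convolution has width $\omega_\mu(\theta)+\omega_\mu(g\theta)$ in direction $\theta$, and likewise for $\mu'$. By Lemma 3,

$$\omega_{\mu'}(\theta)+\omega_{\mu'}(g\theta)\ \ge\ \omega_\mu(\theta)+\omega_\mu(g\theta).$$

Averaging over the sphere gives $\Gamma'\ge\Gamma$. $\square$

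### A.4 Proofs of Theorems 4 and 5—Gaussian treatment noise

Throughout, absorb the constant $s$ into $\gamma$.

**Theorem 4.** We have $\log p(x)=-x^\top\Sigma^{-1}x/2+\log M(x)$, and $\log M(x)=O(1+|x|)$. So $p$ determines $\Sigma$, and then $M$.

For two equivalent models, $f-f'=(N'-N)/M$ a.e. The right side is therefore an invariant meromorphic function, and it also equals $(N'-N)_g/M_g$. By (3), it is regular along every hypersurface, so it is entire. It is bounded on $\mathbb R^m$, so it is constant by Lemma 1. Its mean under $p$ is zero. Hence $f=f'$. $\square$

**Theorem 5, coverage.** Since $\|\Phi\|^2\le2$, we have $\mathbb E\|\bar\Phi_n-\mathbb E\Phi\|^2\le2/n$. Markov's inequality gives item 1.

Also, all the models that define $I_n$ satisfy $\|\mathbb E_{\mathbb Q}\Phi-\mathbb E_{\mathbb P}\Phi\|\le\delta$ with a common $\delta=O_P(n^{-1/2})$. It suffices to bound $|\psi'-\psi|$ uniformly over $\mathbb Q\in\Theta$ within a distance $\delta\le1$. Fourier inversion and the Cauchy–Schwarz inequality give, for each Schwartz function $\chi$,

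$$\Big|\int\chi\,(p'-p)\Big|+\Big|\int\chi\,(r'p'-rp)\Big|\le C_\chi\,\delta. \tag{6}$$

Let $\varphi$ be the standard normal density and $\nu:=\gamma\,\mathbb P_U$. Every model in $\Theta$ has

$$0\le f\le1,\qquad|\gamma|\le1,\qquad p=\varphi*\mathbb P_U,\qquad b\,p=\varphi*\nu .$$

**Consistency.** Take models with $\delta\to0$. Along a subsequence, their laws of $U$ and their measures $\nu$ converge weakly, and their causal functions converge weak-$*$ in $L^\infty$. Call the limits $\mathbb P'_U$, $\nu'$ and $f'$. Then $f'$ is invariant, $|\nu'|\le\mathbb P'_U$, and $\nu'$ has total mass zero.

The Gaussian convolutions converge uniformly. So (6) gives $\mathbb P'_U=\mathbb P_U$ and $f-f'=\varphi*(\nu'-\nu)/p$. The argument for Theorem 4 now gives $f'=f$. Hence the policy values converge to $\psi$, which proves item 2.

**Rates.** Let the true $U$ have atoms $u_1,\dots,u_k$, and let $d(u)$ be the distance from $u$ to the nearest atom. The constants below do not depend on $\mathbb Q$.

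*Step 1: the treatment law.* For a polynomial $P$, the function $P(u)e^{-|u|^2/4}$ equals $\varphi*\chi$ for a Schwartz function $\chi$, as Fourier transforms show. By (6), its integral against $\mathbb P'_U-\mathbb P_U$ is $O(\delta)$. Taking $P=\prod_j|u-u_j|^2$ gives

$$\int d(u)^2\,\mathbb P'_U(du)=O(\delta). \tag{7}$$

Combinations of finitely many such functions can match any values and gradients at the atoms. Match those of $u\mapsto\varphi(x-u)$. The remainder is $O(d(u)^2)$ on $|u|\le R$, uniformly in $x$. So $\|p'-p\|_\infty=O(\delta)$.

*Step 2: the bias.* Expand $\varphi(x-u)$ to first order about the atom nearest to $u$. By (7) and Step 1, uniformly on compact sets,

$$b'-b=e+O(\delta),\qquad e(x):=\frac1{p(x)}\sum_j\big(a_j+v_j\cdot(x-u_j)\big)\varphi(x-u_j).$$

Here $a_j$ is the $(\nu'-\nu)$-mass of the Voronoi cell of $u_j$, and $v_j$ is the integral of $u-u_j$ against $\nu'$ over that cell. Thus $\sum_ja_j=0$, and $|v_j|=O(\delta^{1/2})$ by (7).

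*Step 3: approximate invariance.* Let $\chi\in C_c^\infty$. Applying (6) to $\chi/p$ and using Step 1 gives

$$\int\chi\,(r'-r)=O(\delta). \tag{8}$$

Replacing $\chi$ by $\chi\circ g^{-1}-\chi$ removes $f$ and $f'$. This leaves $\int\chi\,(e_g-e)=O(\delta)$.

The vectors $(a,v)$ with $\sum_j a_j=0$ form a finite-dimensional space. Finitely many of these linear functionals cut out the subspace $L$ on which $e$ is invariant. Hence $(a,v)$ lies within $O(\delta)$ of $L$.

*Step 4: the subspace $L$.* Take a point of $L$. Its function $e$ has the form $\sum_j\ell_j(z)e^{u_j\cdot z}/M(z)$ with affine $\ell_j$. By invariance and (3), $e$ is entire. It grows at most linearly on $\mathbb R^m$.

For each real $\theta$, apply Lemma 2 to $\tau\mapsto(e(\tau\theta)-e(0))/\tau$ and the projection of $\mu$ on $\theta$. This shows that $e$ is affine on every real line through $0$, and hence affine. Since $\int e\,p=\sum_ja_j=0$, we get

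$$e(x)=v_0\cdot(x-\mathbb EX),$$

and invariance forces $v_0\in\mathcal F$. Comparing the coefficients of $x\,\varphi(x-u_j)$ gives $v_j=\mathbb P(U=u_j)\,v_0$.

By Steps 2–4, on compact sets $b'-b=O(\delta^{1/2})$ in general, and $b'-b=O(\delta)$ if $\mathcal F=\{0\}$. Finally,

$$\psi'-\psi=\int\pi\,(r'-r)-\int\pi\,(b'-b),$$

and the first term is $O(\delta)$ by (8). This proves item 3. $\square$

### A.5 Proof of Proposition 1—Limits of identification

For binary $Y$, the observed law is determined by $p$ and $r$. In items 1–3, take an invariant $p$ and a faithful $(\mu,\gamma)$ with $\gamma$ centered and $|\gamma|\le1/6$. Such a pair exists by Theorem 2. All conditional means below then lie in $[0,1]$.

Let $\bar b$ be the average of the $b_g$. By (P1), $\bar b$ has a pole, so it is not constant. The *null model* is the one with $f=1/2$ and $s=0$.

1. The choice $f=1/2-b$, $s=1$ has $r=1/2$, as does the null model.

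2. The choice $f=1/2-\bar b$, $s=1$ has $r=1/2+b-\bar b$, whose orbit average is $1/2$. So $(GX,Y)$ has the same law as under the null model.

3. Let $\mathcal G=\{1,g\}$ and $s=s'=1$. The first model has $f=1/2$ and bias $b$. For the second, let $\mu'$ be the image of $\mu$ under $g$, and let $\gamma'=-\gamma_g$. Then $b'=-b_g$, which is centered and comes from a faithful pair. With $f'=1/2+b+b_g$, both models have $r=1/2+b$.

4. Let $\chi\ge0$ be a nonzero smooth function supported in the ball. Define bounded functions $\kappa_1,\kappa_2$ by $\kappa_1\mu=\chi\,du$ and $\kappa_2\mu=\Delta\chi\,du$. Integration by parts gives
$$\mathbb E[\kappa_2(U)\mid x]=|x|^2\,\mathbb E[\kappa_1(U)\mid x].$$
So adding $\epsilon\,(s_1\kappa_1-s_2\kappa_2)$ to the conditional mean, for small $\epsilon>0$, leaves $r$ unchanged. After recentering, the model has the same form. Its causal function has moved by $\epsilon\,s_2(x)\,(|x|^2\,\mathbb E\kappa_1-\mathbb E\kappa_2)$. This is invariant, and it is nonzero because $\mathbb E\kappa_1>0$.

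5. Here $M$ has no zeros, so (3) holds. Given $X=x$, we have $U\sim\mathcal N(c+Sx,S)$ for some $c$ and some $S\succ0$. Fix $k\ne0$, put $\ell_g:=S^{-1}g^\top k$, and let
$$\gamma(u):=\sum_ge^{\ell_g^\top S\ell_g/2}\cos\big(\ell_g\cdot(u-c)\big).$$
Then $b(x)=\sum_g\cos(k\cdot gx)$ is invariant and not constant. After centering $\gamma$ and scaling it down, the choice $f=1/2-b$, $s=1$ is equivalent to the null model. $\square$

### A.6 Proof of Corollary 1—All interventional distributions

Fix $y$ and use the outcome $\mathbf 1\{Y\le y\}$. It satisfies Assumption 2 with any centered, non-constant $\gamma$. We check faithfulness. Put $w:=u_1-u_2$ and $t_j:=\mu\{u_j\}$.

**(F1).** The zeros of $M$ are the hyperplanes on which $e^{w\cdot z}=-t_2/t_1$. On them, $N=(\gamma(u_1)-\gamma(u_2))\,t_1e^{u_1\cdot z}\ne0$. If $g^\top w\ne\pm w$, the hyperplanes of $M_g$ are not parallel to those of $M$. If $g^\top w=-w$, they are disjoint from them, because $t_1\ne t_2$.

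**(F2).** The function $D_g$ vanishes exactly where $(g^\top w-w)\cdot z\in2\pi i\,\mathbb Z$. The points $w,g^\top w,h^\top w$ are distinct and lie on a sphere, so they are not collinear. Hence the hyperplanes of $D_g$ and $D_h$ are not parallel.

**(F3).** Let $\theta\ne0$ be the component of $w$ orthogonal to $\mathcal F$. Then $w\cdot\theta>0$ and $\sum_gw\cdot g\theta=0$, so $w\cdot g\theta<0$ for some $g$. Take a nonzero $v\in\mathcal F$ and a small $\epsilon>0$. Along $x=\tau(\theta+\epsilon v)$ with $\tau\to\infty$, we have $v\cdot x\to\infty$, while $b_g-b\to\gamma(u_2)-\gamma(u_1)\ne0$.

Now apply Theorem 1 for every rational $y$. $\square$

### A.7 Miscellaneous supporting lemmas

**Lemma 2** (a Liouville theorem). *Let $\mu$ be a nonzero finite positive measure on $\mathbb R$ with compact support, and let $H(x):=\max_{u\in\operatorname{supp}\mu}ux$. Suppose $\phi$ is entire, bounded on $\mathbb R$, and satisfies $|\phi(z)\hat\mu(z)|\le Ce^{H(\operatorname{Re}z)}$. Then $\phi$ is constant.*

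*Proof.* Normalize $\mu$ to have mass one. Then

$$V(z):=H(\operatorname{Re}z)-\log|\hat\mu(z)|\ge0,\qquad \log^+|\phi|\le\log^+C+V .$$

*Exponential type.* The function $\log|\hat\mu|$ is subharmonic and vanishes at $0$. So the integral of $V$ over $|z|\le\varrho$ is $O(\varrho^3)$. Averaging the subharmonic function $\log^+|\phi|$ over the disc of radius $|z|$ about $z$ gives $\log^+|\phi(z)|=O(1+|z|)$.

*Slow growth on the diagonals.* In each half-plane $\pm\operatorname{Re}z>0$, the function $H(\operatorname{Re}z)$ is linear, so $V$ is superharmonic. On the real axis $V(x)=o(|x|)$. Hence the integral of $V$ over the disc with center $\pm\varrho$ and radius $\varrho$ is at most $\pi\varrho^2V(\pm\varrho)=o(\varrho^3)$.

If $|\operatorname{Re}z|=|\operatorname{Im}z|$, the disc of radius $|z|/2$ about $z$ lies in one of these discs with $\varrho=2|z|$. Averaging over it gives $\log^+|\phi(z)|=o(|z|)$ on the four diagonal rays.

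*Conclusion.* For $\epsilon>0$, the function $\phi(z)e^{i\epsilon z}$ has exponential type. It is bounded on the real axis and on the two upper diagonals. These rays cut the upper half-plane into sectors of opening at most $\pi/2$, so by the Phragmén–Lindelöf principle it is bounded in that half-plane. By the same principle, it is then bounded there by $\sup_{\mathbb R}|\phi|$. Let $\epsilon\to0$, and argue likewise in the lower half-plane. Liouville's theorem finishes the proof. $\square$

*Proof of Lemma 1.* For each real $\theta$, apply Lemma 2 to $\tau\mapsto\hat\nu(\tau\theta)/\hat\mu(\tau\theta)$ and the image of $\mu$ under $u\mapsto u\cdot\theta$. The quotient is then constant on $\mathbb R^m$, and hence on $\mathbb C^m$. $\square$

**Lemma 3** (divisibility and width). *Let $\mu,\mu'$ be nonzero finite positive measures with compact support. If $\hat\mu'/\hat\mu$ is entire, then $\omega_{\mu'}(\theta)\ge\omega_\mu(\theta)$ for all $\theta$.*

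*Proof.* Projecting on $\theta$, we may take $m=1$. Suppose the support of $\mu'$ spans a shorter interval. Translate $\mu'$ into the interior of the interval spanned by $\mu$, which multiplies the quotient by an exponential. The quotient now tends to $0$ at $\pm\infty$ and satisfies the hypotheses of Lemma 2. So it is zero, which is impossible. $\square$

**Lemma 4** (zero-free quotients). *Let $\beta$ be entire and without zeros on $\mathbb C^m$, and a quotient of entire functions of exponential type. Then $\beta=Ce^{v\cdot z}$, and $v$ is real if $\beta$ is real on $\mathbb R^m$. In particular, if $\hat\mu$ has no zeros, then $\mu$ is a point mass.*

*Proof.* We use two classical facts in one variable (Levin, 1996). An entire quotient of entire functions of exponential type has exponential type. A zero-free entire function of exponential type is the exponential of an affine function.

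Write $\beta=e^\phi$, and choose a point where the denominator is nonzero. By these facts, $\phi$ is affine on every complex line through that point. So its Taylor terms of degree at least two vanish. Finally, $v=\nabla\beta/\beta$. $\square$

**Lemma 5** (coprimality in families). *Let $A(y,x)$ and $B(y,x)$ be entire on $\mathbb C^k\times\mathbb C^l$.*

*(a) If $A,B$ are coprime, then $A(y,\cdot),B(y,\cdot)$ are coprime for almost every $y\in\mathbb R^k$.*

*(b) Suppose $A(y,\cdot),B(y,\cdot)$ are coprime for all $y$ outside a proper analytic set $S$. Suppose also that the set of $y$ for which both vanish identically contains no hypersurface. Then $A,B$ are coprime.*

*Proof.* (a) The common zero set has dimension at most $k+l-2$. Repeatedly remove singular loci and loci where the rank of the projection to $\mathbb C^k$ drops. This writes the set as a countable union of complex manifolds, on each of which the projection has constant rank.

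If that rank is $k$, the fibers have dimension at most $l-2$. If it is smaller, the image lies in countably many local complex submanifolds of positive codimension, and each of these meets $\mathbb R^k$ in a null set. So for almost every real $y$, the fiber contains no hypersurface.

(b) Let $Z$ be an irreducible hypersurface of common zeros. Every nonempty fiber of $Z$ has dimension at least $l-1$, so $Z\subseteq S\times\mathbb C^l$. Comparing dimensions, $Z=S_0\times\mathbb C^l$ for a hypersurface $S_0\subseteq S$. Both functions vanish identically over $S_0$, a contradiction. $\square$
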